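# CERTIFYING CONTACT MAPS: SHARP HÖLDER THRESHOLDS FOR THE CONTACT DEFECT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The geometric fidelity of a learned map on jet space is measured by its contact defect, the residual of the pullback identity. We ask whether an invertible map with small defect must be close to a contact map. In one space dimension it must: a uniform defect $\varepsilon$ is removed by moving the inputs a distance $O(\varepsilon)$, and this rate is optimal. In dimension $n\ge2$ the answer depends on the Hölder norm $C^\theta$ in which the defect is small. For a phase backbone with an action head, the strict defect has two sharp thresholds. It certifies nothing for $\theta<1-1/n$, exactly volume preservation for $1-1/n<\theta<1$, and strict contactness at $\theta=1$. For general maps, every orientation-preserving diffeomorphism is a locally uniform limit of diffeomorphisms whose contact defects tend to zero in $C^\theta$, for any $\theta<1$. Consequently, neither Gromov's non-squeezing theorem nor Eliashberg–Gromov rigidity survives Hölder-small errors in the action identity.

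## 1 INTRODUCTION

A learned evolution can satisfy a geometric identity by construction, or it can be tested for that identity after training. For contact dynamics, *Learning Contact Maps* (Anonymous, 2026) takes the first route with LEGENDRENET and CONTACTNET and proves density theorems for them. Other exact layers approximate every coorientation-preserving contactomorphism (*Neural networks in contact geometry*, 2027). To compare exact architectures with generic ones, Anonymous (2026) also takes the second route and reports contact and strict-contact defects. A zero defect identifies a contact map. We ask what a small defect identifies, when the derivatives of the network are not bounded in advance.

For zero defect there is a strong rigidity theory. A diffeomorphism that is a uniform limit of symplectic diffeomorphisms is symplectic (Gromov, 1986; Eliashberg, 1987), and the same holds for contact maps (Müller & Spaeth, 2013; Müller, 2016). The closest result for nonzero defect is due to Müller (2018). He proves rigidity and approximate non-squeezing when $\phi^*\omega-\omega$ is uniformly small, and sketches a contact analogue. His symplectic hypothesis bounds the exterior derivative of the strict defect. On closed three-manifolds, uniformly close contact structures are isotopic (Colin, 1999; see also Vogel, 2013). On the analytic side, Jacobian minors of order $n$ are continuous in $C^\theta$ for $\theta>1-1/n$ (Brezis & Nguyen, 2011).

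Our contributions are:

- **Two thresholds for the strict defect.** For $n\ge2$ and every $\theta\in[0,1]$ other than $1-1/n$, we determine the maps that pass the strict test. As $\theta$ grows, their phase maps form the full diffeomorphism group, then the volume-preserving group, then the symplectic group.
- **One threshold for the contact defect.** For $n\ge2$, no exponent below one excludes any orientation-preserving map.
- **An optimal certificate in one dimension.** We correct a small uniform defect with a displacement bound that is linear in the defect and independent of the map.

## 2 CONTACT DEFECTS AND THE CERTIFICATION PROBLEM

**Maps and defects.** Let $J^1(\mathbb R^n)$ have coordinates $(x,u,p)$ and contact form $\alpha=du-p\cdot dx$. All maps are smooth. The *strict defect* of $\Psi$ is $\Psi^*\alpha-\alpha$. Its *contact defect* relative to a function $c>0$ is $c^{-1}\Psi^*\alpha-\alpha$. The map is *strict* if the former vanishes, and *contact* if the latter vanishes for some $c$.

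A *skew map* has the form
$$\Psi(x,u,p)=\big(X(x,p),\,u+A(x,p),\,P(x,p)\big),$$
where the *phase map* $\phi=(X,P)$ is a diffeomorphism of $\mathbb R^{2n}$ and the *action head* $A$ is arbitrary. Its strict defect is $dA+p\cdot dx-\phi^*(p\cdot dx)$. Every LEGENDRENET is skew. By the Poincaré lemma, every symplectomorphism is the phase map of a strict skew map, called its strict lift.

**Passing the test.** Let $0\le\theta\le1$, with $C^0$ and $C^1$ carrying their usual norms. We write $\mathcal S_\theta$ for the set of skew maps $F$ such that, for every closed ball $B$ and $\varepsilon>0$, some skew map $\Psi$ satisfies
$$\|\Psi-F\|_{C^0(B)}+\|\Psi^*\alpha-\alpha\|_{C^\theta(B)}<\varepsilon .$$
The set $\mathcal C_\theta$ is defined in the same way, using arbitrary diffeomorphisms of $J^1(\mathbb R^n)$ and the contact defect for some $c>0$. These sets contain the evolutions that a model can follow while its defect is arbitrarily small.

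**Exact rigidity.** We use the following result (Müller, 2016, Corollary 1.5).

> **(R)** If contact embeddings of an open ball converge uniformly on compact sets to a smooth embedding, then the limit preserves $\ker\alpha$.

Thus a diffeomorphism that does not preserve $\ker\alpha$ lies, on some ball, at positive distance from all contact embeddings.

## 3 CERTIFICATION THEORY

**The strict defect.** The main result classifies the skew maps that pass the strict test.

**Theorem 3.1** (Two thresholds). *Let $n\ge2$, and let $F$ be a skew map with phase map $\phi$.*

*(a) If $0\le\theta<1-1/n$, then $F\in\mathcal S_\theta$.*

*(b) If $1-1/n<\theta<1$, then $F\in\mathcal S_\theta$ if and only if $\det D\phi\equiv1$.*

*(c) $F\in\mathcal S_1$ if and only if $F$ is strict.*

The proof occupies Appendices A–C. The set $\mathcal S_\theta$ is closed under composition and limits, so it suffices to construct a few generators. For (a), a chain of oscillations passes the error through $n-1$ conjugate pairs and reduces it at each one.

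The harder part is (b), where we construct a non-symplectic shear. Hamiltonian flows in small discs of one phase plane produce the shear over those discs with no defect. An oscillation produces it over their complement, with a defect proportional to the area of that complement. We therefore push almost all the area into the discs. Doing so at once would make the action coordinate diverge, so we use about $1/(1-\theta)$ nested steps.

Applying the theorem to a linear map of determinant one gives a purely symplectic statement.

**Corollary 3.2** (Squeezing with small defect). *Let $n\ge2$, $\theta<1$ and $r,\varepsilon>0$. Some diffeomorphism $\phi$ of $\mathbb R^{2n}$ maps the unit ball $B$ into the cylinder $\{x_1^2+p_1^2<r^2\}$ and satisfies $\|\phi^*(p\cdot dx)-p\cdot dx-dA\|_{C^\theta(B)}<\varepsilon$ for some function $A$.*

**The contact defect.** Allowing a conformal factor removes the volume constraint.

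**Theorem 3.3** (One threshold). *Let $n\ge2$. For every $\theta<1$, the set $\mathcal C_\theta$ contains all orientation-preserving diffeomorphisms of $J^1(\mathbb R^n)$. Every element of $\mathcal C_1$ preserves $\ker\alpha$.*

The conditions on $\Psi$ are open in $C^2(B)$. Hence such examples occur in every architecture that is $C^2$-dense, on compact sets, in the orientation-preserving diffeomorphisms.

**One space dimension.** For $n=1$ the uniform norm already gives a certificate.

**Theorem 3.4** (Linear correction). *Let $B\subset\operatorname{int}B'$ be concentric closed balls in $J^1(\mathbb R)$. There are $C,\varepsilon_0>0$, depending only on the balls, with the following property. If an embedding $\Psi$ has contact defect at most $\varepsilon<\varepsilon_0$ in $C^0(B')$, then $\Psi\circ\psi$ is contact for some embedding $\psi:B\to B'$ with $\|\psi-\mathrm{id}\|_{C^0}\le C\varepsilon$. The bound cannot be improved to $o(\varepsilon)$.*

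The proof is in Appendix D. Together with (R), it shows that for $n=1$ every element of $\mathcal C_0$ preserves $\ker\alpha$ and every element of $\mathcal S_0$ is strict.

## 4 LIMITATIONS AND CONCLUSION

**Scope.** We do not decide whether maps that change volume pass the strict test at $\theta=1-1/n$, and we do not classify the strict defect for maps that are not skew. The approximating maps have large derivatives, and we do not claim that training finds them. The results concern defects computed from the Jacobian. A finite-difference residual on a fixed grid is continuous under uniform limits, so it would see the limit map.

**Conclusion.** For invertible models in one space dimension, a uniformly small defect implies proximity to an exact contact map. In higher dimensions no Hölder norm of the defect implies this, and the most that the strict test then detects is a change of volume. Exact architectures thus carry a guarantee that an arbitrarily small Hölder defect cannot supply.

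## A A NON-SYMPLECTIC SHEAR WITH SMALL DEFECT

**Proposition A.1** (Shears). *Let $n\ge2$, $\theta<1$, and let $h(x_1,x_2,p_2)$ be smooth. The map that replaces $p_1$ by $p_1+h$ and fixes the other coordinates lies in $\mathcal S_\theta$.*

**Moves.** Write $t=x_1$ and $z=(q,y)=(x_2,p_2)$, and set $\{f,g\}=f_qg_y-f_yg_q$. A *move* is a diffeomorphism $\psi(t,z,u)=(t,g_t(z),u+S(t,z))$. Suppose that
$$\psi^*(du-y\,dq)=du-y\,dq+e+K(t,z)\,dt. \tag{1}$$
Extend $\psi$ by $P_1=p_1+K$ and by the identity in the remaining coordinates. The result is a skew map with strict defect $e$. It therefore suffices to find a move for which, on a given ball, $\psi-\mathrm{id}$ and $K-h$ are uniformly small and $e$ is small in $C^\theta$. No derivative of $K$ needs to be controlled.

Let $\beta$ be a one-form on the $z$-plane with $d\beta=w\,dy\wedge dq$, and call $w>0$ its *density*. For a function $H(t,z)$, put
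$$X_H=w^{-1}\{H,\cdot\},\qquad Z_H=X_H+(H+\beta(X_H))\,\partial_u .$$
For fixed $t$, the flow of $Z_H$ preserves $\gamma=du-\beta$, and $\gamma(Z_H)=H$. All fields $X_H$ below are bounded, so these flows are complete. Let $M_H$ be the move formed by their time-one maps. Duhamel's formula for the $t$-derivative of the flow gives
$$M_H^*\gamma=\gamma+K\,dt,\qquad K=\int_0^1(\partial_tH)\circ\exp(\sigma X_H)\,d\sigma. \tag{2}$$
We call $K$ the *gain* of the move.

Our data will depend on a small parameter $\rho$. Given $a=a(\rho)\in(0,1]$, call $f(t,z)$ *$a$-regular* if each derivative $(a\partial_t)^i\partial_z^kf$ is bounded uniformly in $t,z,\rho$. An $a$-regular function is also $a'$-regular when $a'\le a$.

The next lemma uses the classical device of producing brackets by fast oscillation (Nash, 1954; Sussmann & Liu, 1991).

**Lemma A.2** (Twist). *Let finitely many functions $G_i,G_i'$ be $a$-regular and supported, for all $t$, in a closed set $Z$ on which $w=a$. For every $\varepsilon>0$ there are functions $H,R$ supported in $Z$ such that $R/a$ is $a$-regular, $|H|,|R|\le\varepsilon a$, $|X_H|\le\varepsilon$, and the gain of $M_H$ satisfies*
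$$\Big|K-\sum_i\{G_i,G_i'\}-\partial_tR\Big|\le\varepsilon .$$

*Proof.* Put $G(t,z,\tau)=\sum_{i\ge1}\big(G_i\cos i\tau+\tfrac2iG_i'\sin i\tau\big)$. Separating the mean in $\tau$ gives
$$\tfrac12\{G,G_\tau\}=\sum_i\{G_i,G_i'\}+G^\sharp_\tau ,$$
where $G^\sharp$ is a trigonometric polynomial in $\tau$ with $a$-regular coefficients supported in $Z$. For small $\eta>0$, substitute $\tau=t/(a\eta^2)$ and set
$$H=a\eta G,\qquad R=H+a\eta^2G^\sharp .$$
Then $X_H=\eta\{G,\cdot\}$ and $\partial_tH=\eta^{-1}G_\tau+\eta aG_t$. Taylor expansion in (2) yields
$$K=\partial_tH+\tfrac12\{G,G_\tau\}+O(\eta)=\partial_tR+\sum_i\{G_i,G_i'\}+O(\eta),$$
uniformly in $\rho$. Fix $\eta$ small, independently of $\rho$. □

**The unit cell.** The splitting into small discs and a connected complement is suggested by the Lagrangian barriers of Biran (2001). Let $D$ be the union of the closed discs of radius $1/8$ about the centers of the unit lattice squares. Choose a smooth $\mathbb Z^2$-periodic function $\chi$ of mean one. In each square, require it to be radial about the center, equal to one for radius at most $1/4$, and zero for radius at least $1/3$.

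The function $1-\chi$ has mean zero and compact support in the connected surface $\mathbb T^2\setminus D$. Hence $(1-\chi)\,dq\wedge dy$ has a compactly supported primitive there. A partition of unity and cut-off local coordinates express this primitive as a finite sum $\sum\xi_i\,d\xi_i'$. Thus
$$1-\chi=\sum_i\{\xi_i,\xi_i'\},\qquad \xi_i,\xi_i'\in C_c^\infty(\mathbb T^2\setminus D). \tag{3}$$

Let $b\ge0$ be smooth, one-periodic, of mean one, and supported in $[0.45,0.55]+\mathbb Z$. For $0<\mu\le1$, put $m(q)=\mu+(1-\mu)b(q)$ and define the triangular map $\kappa_\mu=(Q,Y)$ by
$$Q=\int_0^qm,\qquad Y=y+\frac{(1-\mu)b(q)}{m(q)}\int_0^y(b-1).$$
This diffeomorphism commutes with integer translations and preserves each lattice square. Its Jacobian is $\mu+(1-\mu)b(q)b(y)$, which equals $\mu$ outside $D$. The functions $Q-q$ and $m(Y-y)$ are bounded with all derivatives, uniformly in $\mu$. Since $|Y-y|\le1$, the form $m\,dY$ is also uniformly bounded.

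*Proof of Proposition A.1.* Fix an integer $J$ with $(J+1)(1-\theta)>1$, and fix $\varepsilon>0$. Below, $C_0$ depends only on the unit-cell data. Constants in $O(\cdot)$ may depend on anything except $\rho$.

**Initial twist.** Cut off $q$ and $\int_0^yh$ outside the given ball. We may then assume that $h$ is a bracket of two compactly supported functions. Apply Lemma A.2 with $a=1$, $\beta=y\,dq$, and a small tolerance. We obtain a move $\psi_0$ within $\varepsilon$ of the identity, whose gain satisfies $|K_0-h-\partial_tR_0|\le\varepsilon$ with $|R_0|\le\varepsilon$. These objects are now fixed.

Pass to the coordinate $z/\rho$, which we again call $z$. The form $y\,dq$ becomes $\beta_0=\rho^2y\,dq$, the region of interest lies in $|z|=O(1/\rho)$, and $\nabla_zh=O(\rho)$. Set
$$a_0=\rho^2,\qquad a_{j+1}=\mu_ja_j,\qquad \mu_0=1,\qquad \mu_j=\rho\ \ (j\ge1).$$

**Induction.** For $j\le J$ we construct moves $\psi_j$, forms $\beta_j$ of positive density, and functions $R_j$ with the following properties.

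1. $\psi_j^*(du-\beta_0)=du-\beta_j+K_j\,dt$, where $|K_j-h-\partial_tR_j|\le C_0(j+1)\varepsilon+O(\rho)$.
2. On the region of interest, $\psi_0^{-1}\circ\psi_j$ moves $z$ by $O(1)$ and $u$ by at most $C_0j\varepsilon+O(\rho)$.
3. $\beta_j=\rho^2\big(yQ_j'(q)+E_j(z)\big)dq$, where $Q_j-q=O(1)$ in $C^2$ and $E_j=O(1)$ in $C^1$.
4. There are $\mathbb Z^2$-periodic sets $Z_j\subset O_j$, closed and open respectively, which do not depend on $\rho$. The function $R_j$ is supported in $Z_j$, and $\beta_j$ has density $a_j$ on $O_j$.
5. $|R_j|\le\varepsilon\mu_j$, and $\partial_tR_j$ is $a_j$-regular. For $j\ge1$, $R_j/a_j$ is $a_j$-regular.

These hold for $j=0$ with $Z_0=O_0=\mathbb R^2$. Assume them for $j$, and put $r=\partial_tR_j$. Choose the reciprocal $\delta$ of a positive integer, independent of $\rho$, so that $\delta|\nabla_zr|\le\varepsilon$ and the $4\delta$-neighborhood of $Z_j$ lies in $O_j$. The next stage has three factors.

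*Compression.* Let $\kappa(z)=\delta\kappa_{\mu_j}(z/\delta)$, acting trivially on $t$ and $u$, and set $\beta_{j+1}=\kappa^*\beta_j$. Write $\kappa=(Q,Y)$. Property 3 holds with
$$Q_{j+1}=Q_j\circ Q,\qquad E_{j+1}=Q'\,(Y-y)\,(Q_j'\circ Q)+Q'\,(E_j\circ\kappa),$$
by the uniform unit-cell bounds. In particular, $|\beta_{j+1}|=O(\rho)$ on the region of interest. The density of $\beta_{j+1}$ equals $a_{j+1}$ on
$$O_{j+1}=\{\operatorname{dist}(\cdot,Z_j)<2\delta\}\setminus\delta D .$$

*Rotation in the discs.* On each $\delta$-square with center $z_*$, put $H=-\chi(z/\delta)R_j(t,z_*)$. This defines a smooth function on the plane. Let $W=M_H$, taken with respect to $\beta_{j+1}$. The flow preserves the circles about $z_*$, so (2) gives
$$K_W=-\chi(z/\delta)\,r(t,z_*),\qquad |K_W+\chi(z/\delta)\,r|\le C_0\varepsilon .$$

Points move only in squares with $z_*\in Z_j$, on circles of radius at least $\delta/4$ that lie in $O_{j+1}$. Each point therefore makes at most $C_0\sup|R_j|/(\delta^2a_{j+1})$ turns. Because $\kappa$ preserves such a square, its $d\beta_{j+1}$-area is $a_j\delta^2$. By Stokes' theorem, a full turn contributes at most $a_j\delta^2$ to $|\int\beta_{j+1}|$, while the last partial turn contributes $O(\rho)$. Hence $W$ moves $u$ by at most
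$$C_0\sup|R_j|/\mu_j+O(\rho)\le C_0\varepsilon+O(\rho).$$

*Twist in the complement.* Let $\zeta$ be a periodic cutoff, independent of $\rho$, that equals one near $Z_j$ and is supported within distance $\delta$ of it. Set
$$G_i=-\delta\,r\,\xi_i(z/\delta),\qquad G_i'=\delta\,\zeta\,\xi_i'(z/\delta).$$
These functions are $a_{j+1}$-regular. They are supported in
$$Z_{j+1}=\operatorname{supp}\zeta\cap\bigcup_i\delta(\operatorname{supp}\xi_i\cup\operatorname{supp}\xi_i')\subset O_{j+1}.$$
By (3), $\sum\{G_i,G_i'\}$ is within $C_0\varepsilon$ of $-(1-\chi(z/\delta))r$.

Choose $\varepsilon'\le\min(\varepsilon,\delta)$, independent of $\rho$, with $\varepsilon'|\nabla_z(\chi(z/\delta)r)|\le\varepsilon$. Lemma A.2 with this tolerance supplies a move $T$ and a function $R_{j+1}$ satisfying properties 4 and 5. The move $T$ displaces $z$ by at most $\varepsilon'$ and $u$ by $O(\rho)$.

Now put $\psi_{j+1}=\psi_j\circ\kappa\circ W\circ T$. Property 2 follows from the displacement bounds. Moreover,
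$$K_{j+1}=K_j\circ\kappa\circ W\circ T+K_W\circ T+K_T .$$
The map $\kappa\circ W\circ T$ moves $z$ by at most $3\delta$. Up to the previous error and a further $C_0\varepsilon+O(\rho)$, the three terms are
$$h+r,\qquad -\chi(z/\delta)\,r,\qquad -(1-\chi(z/\delta))\,r+\partial_tR_{j+1}.$$
Their sum is $h+\partial_tR_{j+1}$, which proves property 1.

**The final defect.** Let $\psi$ be $\psi_J$ precomposed with
$$u\mapsto u+\rho^2y(Q_J-q)-R_J ,$$
a shift of size $O(\rho)$. Then (1) holds with $K=K_J-\partial_tR_J$ and
$$e=\rho^2\big((Q_J-q)\,dy-E_J\,dq\big)-d_zR_J .$$

Return to the original coordinates. The first term of $e$ has size $O(\rho)$ and first derivatives $O(1)$. The second has size $O(a_J/\rho)$ and first derivatives $O(1/\rho)$. Since $a_J=\rho^{J+1}$, interpolation gives
$$\|e\|_{C^\theta}=O\big(\rho^{1-\theta}+\rho^{(J+1)(1-\theta)-1}\big)\longrightarrow0 .$$
Both $\psi-\mathrm{id}$ and $K-h$ are bounded by $C_0(J+1)\varepsilon+O(\rho)$. As $J$ depends only on $\theta$, we choose first $\varepsilon$ and then $\rho$ small. □

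## B CHANGING VOLUME BELOW THE FIRST THRESHOLD

**Proposition B.1** (Stretching). *Let $n\ge2$ and $\theta<1-1/n$. If $p_1\mapsto p_1+h(p_1)$ is a diffeomorphism of $\mathbb R$, then its extension by the identity lies in $\mathcal S_\theta$.*

*Proof.* On the torus with angles $\vartheta_1,\dots,\vartheta_n$, put $\Theta_i=d\vartheta_{i+1}+L\cos\vartheta_i\,d\vartheta_i$ for $i<n$ and large $L$. We first show that
$$d\vartheta_1=dS+\sum_{i<n}\eta_i\Theta_i+\varrho,\qquad S=O(1),\quad\eta_i=O(L^{-1}),\quad\varrho=O(L^{1-n}), \tag{4}$$
with bounds in $C^1$.

Let $\mathcal J_m$ consist of the smooth functions of $\vartheta_1,\dots,\vartheta_m$ that vanish near $\{\cos\vartheta_i=0\}$ for every $i<m$. Let $\mathcal M_j$ be the span of the forms $f\,d\vartheta_i$ with $f\in\mathcal J_m$ and $i\le m\le j$. Consider one such form, with $j<n$.

If $i=m$, choose $g\in\mathcal J_m$ with $\partial_mg=f$ near $\{\cos\vartheta_m=0\}$, by integrating from the two zeros and cutting off. Then $f-\partial_mg\in\mathcal J_{m+1}$, and $\partial_lg\in\mathcal J_m$ for $l<m$. Thus $f\,d\vartheta_m-dg$ is a sum of generators of $\mathcal M_{j+1}$ whose indices satisfy $i<m$.

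If $i<m$, then $\tilde f=f/\cos\vartheta_i$ belongs to $\mathcal J_m$, and
$$f\,d\vartheta_i=L^{-1}\tilde f\,\Theta_i-L^{-1}\tilde f\,d\vartheta_{i+1}.$$
So each element of $\mathcal M_j$ is an exact form, plus $L^{-1}$ times a combination of the $\Theta_i$, plus $L^{-1}$ times an element of $\mathcal M_{j+1}$. All coefficients are independent of $L$. Applying this $n-1$ times to $d\vartheta_1\in\mathcal M_1$ proves (4).

Now put $N=L^n$ and $\vartheta=Nx$. Define $\Psi$ by
$$X_1=x_1,\qquad X_{i+1}=x_{i+1}+L^{1-n}\sin Nx_i,$$
$$P_1=p_1+h,\qquad P_{i+1}=p_{i+1}-h\eta_i,\qquad U=u+p\cdot(X-x)+hS/N .$$
This map is triangular, so it is a skew diffeomorphism, and it converges to the target as $L\to\infty$. Since $dX_{i+1}=\Theta_i/N$, equation (4) gives
$$\Psi^*\alpha-\alpha=(X-x)\cdot dp+S\,dh/N-h\varrho/N .$$
On a ball, the coefficients of this form are $O(L^{1-n})$ and their derivatives are $O(L)$. Its $C^\theta$ norm is therefore $O(L^{1-n+n\theta})$, which tends to zero. □

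## C PROOFS OF THE THRESHOLD THEOREMS

**Lemma C.1** (Composition). *The sets $\mathcal S_\theta$ and $\mathcal C_\theta$ are closed under composition. They are also closed under locally uniform limits, among skew maps and among diffeomorphisms respectively.*

*Proof.* Closure under limits is immediate. If $\Psi_i^*\alpha=c_i(\alpha+e_i)$, then
$$(\Psi_1\circ\Psi_2)^*\alpha=(c_1\circ\Psi_2)\,c_2\,\big(\alpha+e_2+c_2^{-1}\Psi_2^*e_1\big).$$
Choose $\Psi_2$ first. The operator $e_1\mapsto c_2^{-1}\Psi_2^*e_1$ is then bounded in $C^\theta$, so we can choose $\Psi_1$ sufficiently accurate on a ball containing $\Psi_2(B)$. For $\mathcal S_\theta$, take $c_i=1$. □

**Lemma C.2** (Generation). *Let $\mathcal G$ be a set of diffeomorphisms of $\mathbb R^d$, $d\ge3$, closed under composition and under locally uniform limits among diffeomorphisms. Suppose that it contains $SL(d)$ and all shears $z\mapsto z+f(z_1)e_2$.*

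*(a) Then $\mathcal G$ contains every diffeomorphism with Jacobian one.*

*(b) Suppose also that, for each $f\in C_c^\infty(\mathbb R)$, it contains the flow of a complete field with divergence $f'(z_1)$. Then $\mathcal G$ contains every orientation-preserving diffeomorphism.*

*Proof.* We follow the shear method of Andersén (1990). Let $\mathcal V$ be the span of the complete fields whose flows lie in $\mathcal G$. Consider an isotopy from the identity whose generator is, at each time, a locally uniform limit of elements of $\mathcal V$. Its endpoint lies in $\mathcal G$, by freezing time on short intervals and applying Gronwall's inequality and the Lie–Trotter formula.

An orientation-preserving $F$ is joined to the identity by a translation, the maps $(F(\tau z)-F(0))/\tau$, and a path of matrices. This isotopy can be taken to preserve volume if $F$ does. It remains to approximate vector fields.

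By linear conjugation, $\mathcal V$ contains $\ell(z)^kv$ whenever $\ell$ is linear and $\ell(v)=0$. These fields span the divergence-free polynomial fields. This is Andersén's lemma over $\mathbb C$, and it holds over $\mathbb R$ because real points are Zariski dense in the quadric $\ell(v)=0$. A divergence-free field on a ball is approximated by polynomial ones by approximating a potential. This proves (a).

In case (b), the divergences of elements of $\mathcal V$ include, on any given ball, all powers of linear forms and hence all polynomials. Every polynomial field thus differs on that ball from an element of $\mathcal V$ by a divergence-free field. □

*Proof of the existence statements in Theorem 3.1.* Let $\theta<1$. By Proposition A.1, the map $p_1\mapsto p_1-f'(x_1)$ lies in $\mathcal S_\theta$. Composing with the strict map $(x,u+f(x_1),p+f'(x_1)e_1)$ gives $u\mapsto u+f(x_1)$. Conjugation by strict lifts of linear symplectic maps replaces $x_1$ by any nonzero linear form in $(x,p)$. Sums and limits then give $u\mapsto u+A(x,p)$ for every $A$.

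Membership in $\mathcal S_\theta$ therefore depends only on the phase map. The set $\mathcal G$ of admissible phase maps is closed under composition and limits, and it contains all symplectomorphisms.

Let $\omega$ be the standard symplectic form. Every nontrivial transvection has the form $z\mapsto z+\omega(v',z)v$ with $\omega(v',v)=0$. If $v'$ is parallel to $v$, it is symplectic. Otherwise, by Witt's theorem, it is symplectically conjugate to $p_1\mapsto p_1+x_2$, which Proposition A.1 covers. Transvections generate $SL(2n)$, and the shears $x_1\mapsto x_1+f(p_1)$ are symplectic. Lemma C.2(a) now gives the "if" part of (b).

When $\theta<1-1/n$, Proposition B.1 adds the flows of $f(p_1)\partial_{p_1}$ and the reflection $p_1\mapsto-p_1$. Lemma C.2(b) gives (a). □

*Proof of the existence statement in Theorem 3.3.* The set $\mathcal C_\theta$ contains all skew maps with Jacobian one. It also contains the contact maps $\Gamma_g=(x,g(u),g'(u)p)$, where $g$ is an increasing diffeomorphism of $\mathbb R$.

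Conjugating the translation $p_1\mapsto p_1+a$ by $\Gamma_g$ gives $p_1\mapsto p_1+a/g'(u)$. Given $f\in C_c^\infty(\mathbb R)$, take $a$ large and $1/g'=1+f/a$. After translating back we obtain $p_1\mapsto p_1+f(u)$, and limits give this shear for every smooth $f$. The linear shears of this form, together with the linear skew maps of determinant one, generate $SL(2n+1)$.

Finally, for $f\in C_c^\infty(\mathbb R)$, the flow of $f(u)\partial_u+f'(u)\,p\cdot\partial_p$ consists of maps $\Gamma_g$. This field has divergence $(n+1)f'(u)$, so Lemma C.2(b) applies. □

*Proof of the volume constraint in Theorem 3.1(b).* We recall the Jacobian estimate of Brezis & Nguyen (2011), with a short proof. Let $\theta>1-1/n$, let $f\in C_c^\infty(\mathbb R^{2n})$, and let $\beta_1,\dots,\beta_n$ be one-forms. Write $\beta_i^s$ for their mollifications at scale $s$. Both $d\beta_i^s$ and $\partial_s\beta_i^s$ are $O(s^{\theta-1}\|\beta_i\|_{C^\theta})$. Integration by parts gives
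$$\Big|\frac d{ds}\int f\,d\beta_1^s\wedge\dots\wedge d\beta_n^s\Big|\le C_f\,s^{n(\theta-1)}\prod_i\|\beta_i\|_{C^\theta}.$$
This bound is integrable over $0<s\le1$. Hence $|\int f\,d\beta_1\wedge\dots\wedge d\beta_n|\le C_f\prod\|\beta_i\|_{C^\theta}$, with norms taken on a large ball.

Let skew maps with phase maps $\phi_j$ converge locally uniformly to $F$, with defects $e_j\to0$ locally in $C^\theta$. For $\omega=d(p\cdot dx)$ we have $\phi_j^*\omega=\omega-de_j$. The estimate shows that $\det D\phi_j\to1$ as distributions.

On the other hand, $\phi_j^{-1}\to\phi^{-1}$ locally uniformly, and the orientations of $\phi_j$ and $\phi$ eventually agree. The change-of-variables formula gives $\det D\phi_j\to\det D\phi$ as distributions. Thus $\det D\phi=1$. □

*Proof of the statements for $\theta=1$.* Let $\Psi_j\to F$ on a ball, with contact defects $e_j\to0$ in $C^1$. For large $j$, the forms $\alpha_\tau=\alpha+\tau e_j$ are uniformly contact for $0\le\tau\le1$. Gray's vector field is defined by
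$$V_\tau\in\ker\alpha_\tau,\qquad \iota_{V_\tau}d\alpha_\tau=-e_j\ \text{ on }\ker\alpha_\tau .$$
It has size $O(\|e_j\|_{C^0})$. On any smaller ball, its time-one map $\psi_j$ tends to the identity and makes $\Psi_j\circ\psi_j$ contact. By (R), $F$ preserves $\ker\alpha$.

If $F$ is skew, then $(F^*\alpha)(\partial_u)=1$, so $F$ is strict. Conversely, strict skew maps lie in $\mathcal S_1$ by definition. □

## D PROOF OF THE ONE-DIMENSIONAL CORRECTION

*Proof of Theorem 3.4.* Divide $\Psi^*\alpha$ by its $du$ coefficient and enlarge $\varepsilon$ by a constant factor. We obtain a contact form
$$\beta=du-(p+a)\,dx-b\,dp,\qquad |a|,|b|<\varepsilon .$$
Shrink $B'$ slightly and cut off $a,b$ outside it. Then $\beta$ is defined on $\mathbb R^3$ with the same bounds, and it is contact on $B'$. Fix a ball $B''$ strictly between $B$ and $B'$.

The field $V=\partial_p+b\,\partial_u$ lies in $\ker\beta$. Let $w$ be the $u$-coordinate of the point where an orbit of $V$ meets $\{p=0\}$. In the global coordinates $(x,w,p)$,
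$$\beta=u_w\,\big(dw-k(x,w,p)\,dx\big),\qquad u_w>0 .$$
The contact condition says that $k_p$ has a fixed nonzero sign on $B'$.

**One approximate line family.** Fix $x_0$ below the $x$-range of $B'$. For each $P\in\mathbb R$ we construct a smooth function $\sigma(x,w)$ on $\{x>x_0\}$ with
$$\sigma_w>0,\qquad -\sigma_x/\sigma_w\in k\big(x,w,[P-\varepsilon,P+\varepsilon]\big),\qquad |\sigma-v|\le3\varepsilon^2, \tag{5}$$
where $v=u(x,w,P)-Px$. We average monotone functions, as in the construction of time functions by Geroch (1970).

Put $\ell=u-Px+2\varepsilon(p-P)$. Since $\varepsilon<V\ell<3\varepsilon$, each orbit of $V$ crosses each plane $\{\ell=c\}$ exactly once, transversally. Both $(x,w)$ and $(x,p)$ are therefore coordinates on that plane. There, the equation $\beta=0$ reads
$$\frac{dp}{dx}=-\frac{p-P+a}{2\varepsilon+b}.$$
Its solutions exist for all $x$, and they cross the lines $p=P\pm\varepsilon$ inward as $x$ increases.

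Let $\pi_c(x,p)$ be the value at $x_0$ of the solution through $(x,p)$. Let $\zeta$ be smooth, equal to one on $(-\infty,P-\varepsilon]$, and zero on $[P+\varepsilon,\infty)$, with $\zeta'<0$ in between. Regard $\tau_c=\zeta\circ\pi_c$ as a function of $(x,w)$.

For $x>x_0$, we have $\tau_c=1$ where $p\le P-\varepsilon$ and $\tau_c=0$ where $p\ge P+\varepsilon$. In particular, $\tau_c=1$ for $c<v-3\varepsilon^2$ and $\tau_c=0$ for $c>v+3\varepsilon^2$. The differential $d\tau_c$ is a nonnegative multiple of $dw-k\,dx$, evaluated at the crossing point. The multiple is positive exactly where $0<\tau_c<1$, and for each $(x,w)$ this occurs for some $c$. Hence
$$\sigma=\int_{\mathbb R}\big(\tau_c-\mathbf 1_{c<0}\big)\,dc$$
satisfies (5).

**A generating family.** Let $\sigma_j$ be this function for $P_j=3\varepsilon j$, and put $k_j=-\partial_x\sigma_j/\partial_w\sigma_j$. Define $s(x,w,P)$ by interpolating the $\sigma_j$ linearly in $P$. For $P_j<P<P_{j+1}$,
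$$s_xs_{wP}-s_ws_{xP}=\frac{\partial_w\sigma_j\,\partial_w\sigma_{j+1}}{3\varepsilon}\,(k_{j+1}-k_j).$$
The intervals $[P_j-\varepsilon,P_j+\varepsilon]$ are disjoint. For small $\varepsilon_0$, this expression therefore has the sign of $k_p$ near $B''$.

Mollify $s$ in $P$ at a very small scale. Near a corner, $(s_x,s_w)$ changes arbitrarily little, and its $P$-derivative becomes a convex combination of the two one-sided derivatives. By compactness the sign persists. Thus $\tilde k=-s_x/s_w$ satisfies $\tilde k_P\ne0$ on $B''$.

Along an orbit segment of $V$ of length $O(\varepsilon)$, the coordinate $u$ changes by $O(\varepsilon^2)$. So (5) gives, with $u=u(x,w,P)$,
$$s=u-Px+O(\varepsilon^2),\qquad s_P=-x+O(\varepsilon). \tag{6}$$

**The correction.** Define a map $E$ on $B''$, with values in the coordinates $(x,u,p)$, by
$$E(x,w,P)=(-s_P,\ s-Ps_P,\ P).$$
Then $E^*\alpha=s_w(dw-\tilde k\,dx)$.

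The slope $\tilde k$ is a weighted average of those $k_j$ with $|P_j-P|\le4\varepsilon$. Hence the equation $k(x,w,p)=\tilde k(x,w,P)$ has a unique solution with $|p-P|\le5\varepsilon$, and this solution is smooth. The map $G(x,w,P)=(x,w,p)$ pulls $\beta$ back to a positive multiple of $dw-\tilde k\,dx$.

This last form is contact, so $E$ and $G$ are local diffeomorphisms. By (6) and the bound on $p-P$, both are within $C\varepsilon$ of the identity in the original coordinates. A degree count shows that each covers exactly once every point of $B''$ farther than $C\varepsilon$ from its boundary. Therefore $\psi=G\circ E^{-1}$ is an embedding of $B$ within $2C\varepsilon$ of the identity. Since $\psi^*\beta$ is a positive multiple of $\alpha$, the map $\Psi\circ\psi$ is contact.

**Optimality.** Take $B$ centered at the origin and $\Psi=(x,u,p+\varepsilon)$, which has defect $\varepsilon$. Suppose that contact embeddings of $B$ lay within $o(\varepsilon)$ of $\Psi$. Conjugating by the contact scaling $(x,u,p)\mapsto(x,u/\varepsilon,p/\varepsilon)$ would give contact embeddings converging to $(x,u,p+1)$. This contradicts (R). □
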